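# CONSISTENCY AND OPTIMAL RATES FOR ITERATED TRANSFORMATION KERNEL DENSITY ESTIMATORS WITH A FIXED LAPLACE KERNEL

Claude

*Autonomous unpublished manuscript*

The transformation kernel density estimator (TKDE) maps the data through their smoothed empirical distribution function, smooths again and transforms back. Its existing theory concerns a fixed number of such steps and bandwidths tending to zero. We let the number of steps $t$ grow and keep the bandwidth fixed at an arbitrary value, using the Laplace kernel with boundary reflection. For every univariate density other than the starting one, the $L^1$ error averaged over the first $t$ iterates tends to zero in probability if and only if $t\to\infty$ and $t=o(n^2)$. When the density has finite entropy relative to the starting one, these conditions make the $t$th iterate itself consistent. When the log-density on the starting scale has an even periodic extension of Hölder smoothness $s\ge1$, we obtain a uniform asymptotic expansion. It gives asymptotic normality and, by early stopping, the minimax rate, however large $s$ is.

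KEYWORDS: Early stopping, minimax rates, Schwarzian derivative, smoothed empirical distribution, transformation of data, universal consistency.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent real observations with unknown density $f$ and distribution function (c.d.f.) $F$. Kernel smoothing has no bias where a density is constant, and Ruppert and Cline (1994) built the TKDE on this fact. Given an estimate $\hat F_t$ with density $\hat f_t$, one computes a kernel estimate $\hat p_t$ from the nearly uniform values $\hat F_t(X_i)$ and puts

$$\hat f_{t+1}(x)=\hat p_t(\hat F_t(x))\,\hat f_t(x).\tag{1.1}$$

The iterates are nonnegative and integrate to one. For fixed $t$, smooth kernels and bandwidths tending to zero, Ruppert and Cline showed that $\hat f_t$ attains the rate of a kernel of order $2t$. Hössjer and Ruppert (1995) found the leading bias and stochastic terms. Hössjer and Ruppert (1994) replaced the transformation in a single step by its Taylor polynomial of degree $m$. They found that $m=1$ gives essentially a nearest neighbour estimator, and that the gain in rate appears at $m=3$. Yang and Marron (1999) iterated parametric transformations.

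These results leave open what the iteration itself does. Does it approach $f$ without help from a shrinking bandwidth? When does it begin to overfit? Can one sequence of iterates be optimal for all degrees of smoothness? Expansions for fixed $t$ cannot decide this. With a fixed bandwidth the first transformations are far from the identity, and the same data enter every one of an unbounded number of compositions.

We answer these questions for the Laplace kernel, reflected at the ends of $[0,1]$, with any fixed bandwidth and any fixed positive starting density $\hat f_0$.

- For every density $f\ne\hat f_0$, the average $L^1$ error of $\hat f_1,\dots,\hat f_t$ tends to zero exactly when $t\to\infty$ and $t=o(n^2)$. This is the counterpart of the conditions $h\to0$, $nh\to\infty$ of Devroye (1983) for ordinary kernel estimators.
- If $\int f\log(f/\hat f_0)<\infty$, the same conditions give consistency of $\hat f_t$ itself.
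- On Hölder classes of any order $s\ge1$, with the positivity and boundary conditions in (A4) below, a suitably stopped iterate attains the minimax rate. We also find the limit distribution of $\hat f_t(x)$.

We know of no earlier result on (1.1) with $t\to\infty$. Bühlmann and Yu (2003) proved that iterating a fixed smoother adapts to higher smoothness in the case of $L_2$ boosting, which is linear in the responses. The recursion (1.1) is instead a normalizing flow fitted layer by layer, in the sense of Tabak and Vanden-Eijnden (2010). The minimax rates of Wang and Marzouk (2022) for transport estimators concern global optimizers of a likelihood criterion.

One may also view (1.1) as gradient descent for a kernel discrepancy (Arbel et al., 2019). For such flows in continuous time, without sampling error and with a uniform target, E, Ma and Wu (2020) and Lin and Rigollet (2026) used the entropy to prove weak convergence. Our likelihood inequality (A.1) is a discrete form of their idea. Chizat et al. (2026) obtained rates in strong norms for Riesz kernels, and beyond the Coulomb case their rates require a start close to the target.

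Our main tool is suggested by the threshold $m=3$. The combination of the first three derivatives of a map that adds up under composition is the Schwarzian derivative, and for the Laplace kernel its increments satisfy an exact local formula. Its connection with injectivity (Nehari, 1949) and with distortion under iteration (de Melo and van Strien, 1993) is classical. Here it gives estimates that require neither smoothness of $f$ nor a good start.

Section 2 contains the assumptions and the basic recursion. The results, some remarks and the main proofs are in Section 3, and the supporting lemmas are in the appendix.

## 2. REGULARITY CONDITIONS AND SOME NOTATION

Replacing $X_i$ by $\hat F_0(X_i)$ preserves $L^1$ distances, relative entropies and density ratios. We therefore take the data in $(0,1)$ and $\hat f_0=1$. Conditions (A1) and (A2) are in force throughout, and (A3) and (A4) only where stated.

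(A1) $X_1,\dots,X_n$ are i.i.d. with an arbitrary density $f$ on $(0,1)$.

(A2) The bandwidth $h>0$ is fixed, and $\hat p_t(y)=n^{-1}\sum_i\kappa(y,\hat F_t(X_i))$, where
$$\kappa(y,y')=K(y-y')+K(y+y'),\qquad K(y)=\frac1{2h}\sum_{k\in\mathbb Z}e^{-|y+2k|/h}.$$

(A3) $H:=\int f\log f<\infty$.

(A4) For some $s\ge1$, the even $2$-periodic extension of $\log f$ has Hölder norm of order $s$ at most $Q$. For integer $s$ this refers to a Lipschitz derivative of order $s-1$.

The letters $c,C$ denote positive constants depending only on $h$ and, under (A4), on $s$ and $Q$. The supremum norm is written $\|\cdot\|$. A c.d.f. and its measure share the same symbol.

We define the recursion for any probability measure $\mu$ on $(0,1)$, with c.d.f. $M$, and any starting density $f_0$ with a Lipschitz logarithm:
$$p_t(y)=\int\kappa(y,F_t(x))\,\mu(dx),\qquad r_t=p_t\circ F_t,\qquad f_{t+1}=r_tf_t,\qquad F_t(x)=\int_0^xf_t.$$
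Put
$$u_t=\log f_t,\qquad \zeta_t=F_t-M,\qquad a_t=\int\zeta_t^2\,dF_t,\qquad \ell_t=\int(u_t-u_0)\,d\mu .$$
Hats refer to the empirical measure $\mu_n$, with c.d.f. $M_n$. Bars refer to $\mu=F$, so that $\bar f_t$ is the nonrandom population iterate.

Let $\nu_t$ be the image of $\mu$ under $F_t$. Then $c\le p_t\le C$, $p_t-h^2p_t''=\nu_t$ and $p_t'(0)=p_t'(1)=0$. One integration gives the basic identities
$$h^2p_t'\circ F_t=\zeta_{t+1},\qquad h^2(u_{t+1}-u_t)'=r_t^{-1}f_t\,\zeta_{t+1}=r_t^{-2}f_{t+1}\,\zeta_{t+1}.\tag{2.1}$$
Since $\int p_t=1$, they imply $\|r_t-1\|\le h^{-2}\|\zeta_{t+1}\|$.

The recursion may be restarted at any step. We may also *change scale* by a c.d.f. $G$ with Lipschitz log-density, which means replacing $F_t$ and $M$ by $F_t\circ G^{-1}$ and $M\circ G^{-1}$. The result is a recursion of the same form, with the same $p_t$, $a_t$, $\ell_t$ and $\|\zeta_t\|$.

On the circle $\mathbb R/2\mathbb Z$, let $\mathcal K=(1-h^2\partial^2)^{-1}$ be convolution with $K$, and let $T=1-\mathcal K$. For $\sigma>0$, $|\cdot|_\sigma$ denotes the norm of the Hölder–Zygmund space $B^\sigma_{\infty,\infty}$, which is dominated by the Hölder norm. We use the standard inequalities (Bahouri, Chemin and Danchin, 2011, Chapter 2)
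$$|\varphi\psi|_s\le C(\|\varphi\||\psi|_s+|\varphi|_s\|\psi\|),\qquad|\Psi(\varphi)|_s\le C|\varphi|_s,\qquad|\varphi|_s\le C\|\varphi'\|^{1/s}|\varphi'|_s^{1-1/s}.\tag{2.2}$$
In the second, $\Psi$ is smooth with $\Psi(0)=0$, and $C$ also depends on $\Psi$ and on a bound for $\|\varphi\|$. In the third, $\varphi$ has mean zero.

## 3. THE MAIN RESULTS

For a sequence of positive integers $t_n$, consider the conditions
$$t_n\to\infty,\qquad t_n/n^2\to0.\tag{3.1}$$

**THEOREM 1.** Assume (A1)–(A2), and let $\mathcal E_n=t_n^{-1}\sum_{j=1}^{t_n}\|\hat f_j-f\|_1$. If (3.1) holds, then $\mathcal E_n\to0$ in probability for every density $f$. Conversely, if $\mathcal E_n\to0$ in probability for one nonuniform density $f$, then (3.1) holds.

**THEOREM 2.** Assume (A1)–(A3). Then $\int f\log(f/\bar f_t)$ decreases to zero, and (3.1) implies $\|\hat f_{t_n}-f\|_1\to0$ in probability.

For the expansion, put $\lambda_n=(\log n/n)^{1/2}$ and
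$$Z_t(y)=\frac2n\sum_{i=1}^n\sum_{k\ge1}c_{t,k}\cos(\pi ky)\cos(\pi kF(X_i)),\qquad c_{t,k}=1-\Big(\frac{\pi^2k^2h^2}{1+\pi^2k^2h^2}\Big)^t.$$

**THEOREM 3.** Assume (A1), (A2) and (A4). Then
$$\|\log(\bar f_t/f)\|\le Ct^{-s/2},\qquad t\ge1.\tag{3.2}$$
With probability at least $1-C/n$, simultaneously for $1\le t\le n^{3/4}$,
$$\log\hat f_t=\log\bar f_t+Z_t\circ F+R_t,\qquad\|Z_t\|\le Ct^{1/4}\lambda_n,\qquad\|R_t\|\le Ct^{1/20}\lambda_n.\tag{3.3}$$

**COROLLARY 1.** Assume (A1), (A2) and (A4).

(a) If $t=\lceil n^{2/(2s+1)}\rceil$, then $E\|\hat f_t-f\|_1\le Cn^{-s/(2s+1)}$.

(b) If $t=\lceil(n/\log n)^{2/(2s+1)}\rceil$, then $\|\hat f_t-f\|\le C(\log n/n)^{s/(2s+1)}$ with probability at least $1-C/n$.

(c) If $0<x<1$ and $(\log n)^3\le t\le n^{3/4}$, then
$$\Big(\frac{nh}{\sqrt t}\Big)^{1/2}\big(\hat f_t(x)-\bar f_t(x)\big)\xrightarrow{d}N\Big(0,\frac{2-\sqrt2}{\sqrt\pi}f(x)^2\Big).$$
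Here $f$ may replace $\bar f_t$ if in addition $t/n^{2/(2s+1)}\to\infty$.

The stopping time can be chosen from the data. Compute $\hat f_1,\dots,\hat f_n$ from the first $\lfloor n/2\rfloor$ observations, and let $\mu'$ be the empirical measure of the others. Let $\mathcal A$ consist of the sets $\{\hat f_i>\hat f_j\}$, and let $\tau$ minimize $\max_{A\in\mathcal A}|\hat F_t(A)-\mu'(A)|$ over $1\le t\le n$.

**COROLLARY 2.** Under (A1)–(A2), $E\|\hat f_\tau-f\|_1\to0$ for every density $f$. For every $s\ge1$ and $Q$, the same estimator satisfies $E\|\hat f_\tau-f\|_1\le Cn^{-s/(2s+1)}$ under (A4).

Some remarks precede the proofs.

*Remark 1.* By convexity, Theorem 1 makes the density $t_n^{-1}\sum_{j=1}^{t_n}\hat f_j$ universally consistent. Condition (A3), under which no averaging is needed, is mild. On the real line with a Cauchy start, it holds whenever $\int f\log^+f<\infty$ and $E\log(1+|X|)<\infty$.

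*Remark 2.* The rates in Corollary 1(a) and (b) are minimax, since the class (A4) contains the small interior perturbations of the uniform density used in the standard lower bounds (cf. Tsybakov, 2009, Chapter 2). The bandwidth and the radius $Q$ are unrestricted.

*Remark 3.* For large $t$, $c_{t,k}$ is close to $1-\exp\{-t/(\pi kh)^2\}$. The stochastic term is thus that of a kernel of infinite order, with Fourier transform $1-e^{-1/\omega^2}$, used with local bandwidth $h/(f(x)\sqrt t)$. This is the nearest neighbour scaling of the case $m=1$ in Hössjer and Ruppert (1994), now without a ceiling on the order of the bias.

*Remark 4.* The proofs rely on the Laplace kernel, and we make no claim for other kernels. We do not know whether the consistency of $\hat f_{t_n}$ in Theorem 2 needs (A3). Condition (A4) forces the odd derivatives of order less than $s$ to vanish at the endpoints, as is usual with reflection. For $s=1$ it imposes no boundary condition.

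**Proof of Theorem 1.** If $t_n=t$ along a subsequence, Lemma A.1 shows that $\mathcal E_n$ tends in probability along it to a number that is at least $\|\bar f_1-f\|_1/t$. If $\bar f_1=f$, then $\bar\zeta_1=0$, so $\bar r_0=1$ and $f=1$. Hence $t_n\to\infty$ is necessary, and we assume it from now on.

Fix a small $\eta>0$ and a smooth positive density $g$ on $[0,1]$. Take $j_0$ from Lemma A.2, change scale by the c.d.f. of $g$, and restart the empirical recursion at step $j_0$. Call the new sequence $f_0,f_1,\dots$. By (2.1), $|u_0'|\le\Lambda$ for a nonrandom $\Lambda$ independent of $n$. With probability tending to one, $\sup_j\|\zeta_j\|\le\eta$. For $t=t_n-j_0+1$,
$$\Big|\mathcal E_n-\frac1t\sum_{j<t}\|f_j-1\|_1\Big|\le\|f-g\|_1+o(1).\tag{3.4}$$
Let $P$ be the law of an observation on the new scale. Its density is at $L^1$ distance $\|f-g\|_1$ from $1$.

*Sufficiency.* Choose $\|f-g\|_1\le\eta^2/2$, and divide $[0,1]$ into $\lceil\sqrt t\,\rceil$ equal blocks $I_i$. Conditioning on the number of observations in $I_i$ and using the Dvoretzky–Kiefer–Wolfowitz inequality, we get
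$$E\sup_{I\subset I_i}|\mu_n(I)-P(I)|\le C(P(I_i)/n)^{1/2},$$
where $I$ runs over intervals. The sum over $i$ is at most $C(\sqrt t/n)^{1/2}\to0$. Hence the hypotheses of Lemma A.4 hold with probability tending to one, and then $\mathcal E_n\le C\eta^{3/8}$ by (3.4). Since $\eta$ is arbitrary, $\mathcal E_n\to0$ in probability.

*Necessity of $t_n=o(n^2)$.* Suppose $t\ge\delta n^2$ along a subsequence. Divide $[0,1]$ into blocks of length $b=1/\lfloor n/\Gamma\rfloor$, for a constant $\Gamma$. For a block without observations, let $\chi$ be the trapezoid that equals one on its middle third $I'$ and vanishes outside the block. For small $\eta$ and large $n$, Lemma A.3 gives $\sum_{j<t}\|\chi f_j\|_2^2\le C/b$. By the Cauchy–Schwarz inequality,
$$\frac1t\sum_{j<t}\int_{I'}f_j\le\frac C{\sqrt t}\le\frac b6,$$
provided $\Gamma$ is large in terms of $h$ and $\delta$ alone. Each empty block thus contributes at least $b/6$ to the average in (3.4). By Jensen's inequality, the expected total length of the empty blocks is at least $(1-b)^n\to e^{-\Gamma}$. Choosing $\|f-g\|_1<e^{-\Gamma}/12$ gives $\liminf E\mathcal E_n>0$ along the subsequence. As $\mathcal E_n\le2$, it cannot tend to zero in probability. □

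**Proof of Theorem 2.** Since $\int f\log(f/\bar f_t)=H-\bar\ell_t$, the first assertion is Lemma A.5. Write $t=t_n$. By Lemma A.1, for each fixed $j$ we eventually have $E\hat\ell_t\ge E\hat\ell_j$, and $E\hat\ell_j\to\bar\ell_j$. Therefore
$$\liminf E\hat\ell_t\ge H.\tag{3.5}$$
By (2.1) and (A.1),
$$\int|\hat u_t'|\le C\sum_{j=1}^t\hat a_j^{1/2}\le C(t\hat\ell_t)^{1/2}.\tag{3.6}$$

Choose integers $k\to\infty$ with $\delta_n=k\sqrt t/n\to0$, and let $N=\lfloor n/k\rfloor$. Cut $[0,1]$ at the order statistics of ranks $k,2k,\dots,(N-1)k$ into right-closed intervals $I_1,\dots,I_N$. Put $\pi_i=\mu_n(I_i)\le2k/n$, and let $o_i$ be the oscillation of $\hat u_t$ on $I_i$. By (3.6), $\sum\pi_io_i\le C\delta_n(1+\hat\ell_t)$. On $I_i$ we have $\hat u_t\le\log(\hat F_t(I_i)/|I_i|)+o_i$. Integrating against $\mu_n$ gives
$$\hat\ell_t+\sum\pi_i\log\frac{\pi_i}{\hat F_t(I_i)}\le\sum\pi_i\log\frac{\pi_i}{F(I_i)}+\sum\pi_i\log\frac{F(I_i)}{|I_i|}+C\delta_n(1+\hat\ell_t).\tag{3.7}$$
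Denote the three sums by $\Sigma_0,\Sigma_1,\Sigma_2$. The first two are nonnegative.

The $F(I_i)$ have beta distributions, with $E(\pi_i/F(I_i))\le k/(k-1)$. Hence $E\Sigma_1\to0$.

By Jensen's inequality, $\log(F(I_i)/|I_i|)$ is at most the mean of $\log f$ under $F$ conditioned on $I_i$. Given the cut points, the observations interior to $I_i$ form a sample from this conditional law. Thus $E\Sigma_2\le E\sum_lw_l\log f(X_l)$, where $w_l$ is $0$ at the cut points, $1/n$ in $I_N$, and $k/((k-1)n)$ elsewhere. We have $|w_l-1/n|\le1/n$ and $\sum|w_l-1/n|\le2/k$. Truncating the $F$-integrable function $\log f$ then gives $\limsup E\Sigma_2\le H$.

It follows from (3.5) and (3.7) that $E\hat\ell_t$ is bounded and $E\Sigma_0\to0$. By Pinsker's inequality, $\sum|\hat F_t(I_i)-\pi_i|$ and $\sum|F(I_i)-\pi_i|$ tend to zero in mean. If $\Pi$ denotes averaging over each $I_i$, this gives $\|\Pi\hat f_t-\Pi f\|_1\to0$ in mean, and also
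$$\|\hat f_t-\Pi\hat f_t\|_1\le2\sum\hat F_t(I_i)\min(1,o_i)\le2\sum\pi_io_i+2\sum|\hat F_t(I_i)-\pi_i|\to0 .$$
Finally, $\|\Pi f-f\|_1\to0$ in probability. Indeed, the intervals longer than $\epsilon$ contribute at most $2\epsilon^{-1}\max F(I_i)\to0$. The contribution of the others is uniformly small for small $\epsilon$, by $L^1$ approximation of $f$ with a continuous function. □

**Proof of Theorem 3.** Change scale by $F$. The true law becomes uniform, $u_t$ becomes $\log(f_t/f)\circ F^{-1}$, and the chain rule bounds the Hölder norm of $u_0$ by $C$. Put $\beta(y)=M(y)-y$, which is zero for the population recursion. Extend $u_t$ evenly, and $\zeta_t$ and $\beta$ oddly, to the circle. With
$$A_j=e^{u_j}-1-u_j,\qquad B_j=(e^{2u_{j-1}-u_j}-1)\zeta_j,$$
(2.1) and the definition of $\zeta_j$ give, in the sense of distributions,
$$h^2(u_j-u_{j-1})'=\zeta_j+B_j,\qquad\zeta_j'=u_j+A_j-\beta'.\tag{3.8}$$
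Differentiating the first equation yields $u_j=Tu_{j-1}+\mathcal K(\beta'-A_j-B_j')$. Therefore
$$u_t=T^tu_0+(1-T^t)\beta'-\sum_{j=1}^tT^{t-j}\mathcal K(A_j+B_j').\tag{3.9}$$
For the empirical recursion, $(1-T^t)\beta'=Z_t$.

*The bias.* Let $[\varphi]_t=|\varphi|_s+(t+1)^{s/2}\|\varphi\|$ and $V_t=\max_{j\le t}[\bar u_j]_j$. For each fixed $t$, $V_t$ is bounded uniformly over the class (A4), because (3.8) raises the regularity of $\bar u_j$ by one derivative at a time up to that of $\bar u_{j-1}$.

Lemma A.7 gives $[T^tu_0]_t\le C$ and
$$[T^{t-j}\mathcal K\partial^i\varphi]_t\le C(t-j+1)^{i/2-1}[\varphi]_j,\qquad i=0,1.$$
For $j\ge t/2$ this is part (a) of the lemma. For $j<t/2$, the supremum norm is handled by applying (a) and (b) to half of the factors $T$ each.

Let $1\le j\le t$. Since $\bar\zeta_j'=e^{\bar u_j}-1$ and $\|\bar u_j\|\le Cj^{-1/4}$ by Lemma A.6, (2.2) gives $|\bar\zeta_j|_s\le Cj^{-1/2}V_t$, and then
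$$[\bar A_j]_j\le Cj^{-1/4}V_t,\qquad[\bar B_j]_j\le C(\|\bar\zeta_j\|+j^{-3/4})V_t.$$
Inserting these bounds in (3.9) and using (A.7), we obtain $[\bar u_t]_t\le C+Ct^{-1/5}V_t$. The coefficient of $V_t$ is at most $1/2$ beyond a fixed index. Thus $\sup_tV_t\le C$, which proves (3.2).

*The linear stochastic term.* From now on $\beta$ is the empirical one. Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity, shows that with probability at least $1-C/n$,
$$|\beta(y)-\beta(y')|\le C(\lambda_n|y-y'|^{1/2}+\lambda_n^2)\quad\text{for all }y,y'.$$
We work on this event. The moving average of $\beta$ over windows of length $\lambda_n^2$ has norm $|\cdot|_{1/2}$ at most $C\lambda_n$, and it differs from $\beta$ by at most $C\lambda_n^2$. Put $\varepsilon_t=t^{1/4}\lambda_n$. For $k,t\le n$, Lemma A.7 gives
$$\|T^k\beta\|\le C(k+1)^{-1/4}\lambda_n,\qquad\|Z_t\|\le\sum_{k<t}\|T^k\mathcal K\beta'\|\le C\sum_{k<t}(k+1)^{-3/4}\lambda_n\le C_0\varepsilon_t.\tag{3.10}$$

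*The remainder.* Let $e_j=\hat u_j-\bar u_j$ and $\gamma_j=\hat\zeta_j-\bar\zeta_j$, and let $\Delta A_j,\Delta B_j$ be the corresponding differences. We prove by induction that $\|e_t\|\le\Gamma\varepsilon_t$ for $t\le n^{3/4}$, for a constant $\Gamma\ge1$ and all large $n$. The constants $C$ below do not depend on $\Gamma$.

Assume the bound for indices less than $t$. By (A.2), $\|e_j\|+\|\gamma_j\|\le C\Gamma\varepsilon_j$ for $1\le j\le t$. For $n$ large in terms of $\Gamma$, we have $\Gamma\varepsilon_j\le j^{-2/5}$ whenever $j\le n^{3/4}$. By (3.2), both $\|\hat u_j\|$ and $\|\bar u_j\|$ are then at most $C(j+1)^{-2/5}$. Consequently
$$\|\Delta A_j\|\le C\Gamma\varepsilon_tj^{-2/5},\qquad\|\Delta B_j\|\le C\big(\Gamma\varepsilon_t\|\bar\zeta_j\|+j^{-2/5}\|\gamma_j\|\big).\tag{3.11}$$
Since $\|\bar\zeta_j\|\le C\|\bar u_j\|$, also $\|\Delta B_j\|\le C\Gamma\varepsilon_tj^{-2/5}$.

We can now improve the bound on $\gamma_j$. By (3.8) and (3.9),
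$$\Big(\gamma_j+T^j\beta+\sum_{i=1}^jT^{j-i}\mathcal K\Delta B_i\Big)'=\Delta A_j-\sum_{i=1}^jT^{j-i}\mathcal K\Delta A_i.$$
The function in parentheses is odd, so it is bounded by the supremum norm of the right side. Lemma A.7 and (3.10) then give $\|\gamma_j\|\le C\Gamma\varepsilon_tj^{-2/5}\log(j+1)$. Returning to (3.11), we find $\|\Delta B_j\|\le C\Gamma\varepsilon_t(\|\bar\zeta_j\|+j^{-3/4})$. Hence, by (3.9), Lemma A.7 and (A.7),
$$\|e_t-Z_t\|\le C_1\Gamma\varepsilon_tt^{-1/5}.\tag{3.12}$$

Choose $t_1$ with $C_1t_1^{-1/5}\le1/2$. Then choose $\Gamma\ge2C_0$ so large that (A.2) gives the claim for $t\le t_1$. For $t>t_1$, (3.10) and (3.12) close the induction. Now (3.12) holds for all $t\le n^{3/4}$, and it is the bound on $R_t$. Small $n$ are covered by enlarging $C$. □

**Proof of the corollaries.** Orthogonality of the cosines gives
$$n\operatorname{Var}Z_t(y)=\sum_kc_{t,k}^2(1+\cos2\pi ky).$$
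Since $c_{t,k}\le\min(1,t/(\pi kh)^2)$, dominated convergence yields
$$\frac h{\sqrt t}\sum_kc_{t,k}^2\to\frac1\pi\int_0^\infty(1-e^{-1/\omega^2})^2\,d\omega=\frac{2-\sqrt2}{\sqrt\pi}.$$
In particular $E\|Z_t\|_2^2\le C\sqrt t/n$. Parts (a) and (b) of Corollary 1 now follow from Theorem 3, the $L^1$ error being at most $2$ on the exceptional event.

For (c), $c_{t,k}$ decreases in $k$, so summation by parts gives $\sum_kc_{t,k}^2\cos2\pi ky=O(1)$ for $0<y<1$. The variable $Z_t(y)$ is an average of centred i.i.d. terms bounded by $C\sqrt t$. Lindeberg's condition holds because $\sqrt t/n\to0$, and $R_t$ is negligible because $t^{-1/5}(\log n)^{1/2}\to0$. Exponentiating (3.3) and using (3.2) proves (c).

For Corollary 2, the minimum distance inequality of Devroye and Lugosi (2001, Chapter 6) states that
$$\|\hat f_\tau-f\|_1\le3\min_{1\le t\le n}\|\hat f_t-f\|_1+4\max_{A\in\mathcal A}|\mu'(A)-F(A)|.$$
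There are at most $n^2$ sets, so the last term has mean at most $C\lambda_n$ by Hoeffding's inequality. Apply Theorem 1 and Corollary 1(a) to the minimum. □

## APPENDIX

Unless otherwise stated, the lemmas concern the general recursion of Section 2.

**LEMMA A.1.** We have
$$\ell_{t+1}-\ell_t\ge ca_{t+1},\qquad\|\zeta_t\|^3\le3a_t.\tag{A.1}$$
Moreover, $e_t=\log(\hat f_t/\bar f_t)$ satisfies
$$\|\hat F_t-\bar F_t\|\le\|e_t\|,\qquad\|e_{t+1}\|\le C(\|e_t\|+\|M_n-F\|).\tag{A.2}$$

*Proof.* Since $\nu_t=p_t-h^2p_t''$,
$$\ell_{t+1}-\ell_t=\int\log p_t\,d\nu_t=\int p_t\log p_t+h^2\int p_t'^2/p_t.$$
The first term is nonnegative, and the second is at least $ca_{t+1}$ by (2.1). On the scale $y=F_t(x)$, $\zeta_t$ equals $y-\nu_t[0,y]$. If it takes the value $m$ or $-m$, monotonicity of $\nu_t[0,y]$ shows that its modulus dominates a triangle of height and base $m$. Thus $a_t\ge m^3/3$.

Next, $\|\hat F_t-\bar F_t\|\le\int(\bar f_t-\hat f_t)^+\le\|e_t\|$. The kernel $\kappa$ is Lipschitz, so $x\mapsto\kappa(y,\bar F_t(x))$ has variation at most $C$. Hence $\|\hat r_t-\bar r_t\|\le C(\|\hat F_t-\bar F_t\|+\|M_n-F\|)$, which gives (A.2). □

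**LEMMA A.2.** For every density $f$ and $\eta>0$ there is a $j_0\ge1$ such that $\sup_{j\ge j_0}\|\hat\zeta_j\|\le\eta$ with probability tending to one.

*Proof.* We use the descent argument for kernel discrepancies (cf. Arbel et al., 2019). Let $W$ be the even $2$-periodic function with mean zero and $W''=1/2-K$. For a law $\nu$ on $[0,1]$, let $\tilde\nu$ be the sum of $\nu$ and its reflection, and put $\Phi(\nu)=\iint W(y-y')\,d\tilde\nu\,d\tilde\nu$. The nonconstant Fourier coefficients of $W$ are positive. Thus $\Phi$ is weakly continuous, nonnegative, and zero only at the uniform law. By compactness, it tends to zero along a sequence if and only if the Kolmogorov distance to the uniform law does. For $\nu_t$ this distance is $\|\zeta_t\|$.

The function $v=-W'*\tilde\nu_t$ is odd, with $v'=p_t-1$. So $\tilde\nu_{t+1}$ is the image of $\tilde\nu_t$ under $y\mapsto y+v(y)$. Since $W''\le1/2$, Taylor's formula gives
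$$\Phi(\nu_{t+1})-\Phi(\nu_t)\le-2\int v^2d\tilde\nu_t+\frac14\iint(v(y)-v(y'))^2d\tilde\nu_t\,d\tilde\nu_t=-\int v^2d\tilde\nu_t.$$
Hence there is an $\eta'>0$, independent of $\mu$, such that $\|\zeta_{j_0}\|\le\eta'$ implies $\|\zeta_j\|\le\eta$ for all $j\ge j_0$.

Now $\bar u_t\le Ct$. The set $\{\bar f_t>t\}$ has length at most $1/t$, and therefore $F$-measure $o(1)$. Thus $\bar\ell_t=o(t)$. By (A.1), $\|\bar\zeta_{j_0}\|<\eta'/2$ for some $j_0\ge1$, and (A.2) completes the proof. □

**LEMMA A.3.** Suppose $\sup_j\|\zeta_j\|\le\eta\le1$ and $|u_0'|\le\Lambda$. For every $t\ge0$ and every Lipschitz $\chi$ vanishing at $0$ and $1$,
$$\frac{h^2}4\|\chi u_t'\|_2^2+\sum_{j<t}\Big\{(1-C\eta)\|\chi f_j\|_2^2-(1+C\eta)\int\chi^2f_j\,d\mu\Big\}\le h^2\big(6\|\chi'\|_2^2+\Lambda^2\|\chi\|_2^2\big).$$

*Proof.* The Schwarzian derivative of $F_j$ is the distribution $S_j=u_j''-u_j'^2/2$. Put $d=(\log r_j)'=h^{-2}f_j\zeta_{j+1}/r_j$. Differentiation gives
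$$d'=u_j'd-d^2+h^{-2}(f_j^2-r_j^{-1}f_j\,\mu).$$
Since $S_{j+1}-S_j=d'-u_j'd-d^2/2$, we obtain the exact formula
$$h^2(S_{j+1}-S_j)=\Big(1-\frac{3\zeta_{j+1}^2}{2h^2r_j^2}\Big)f_j^2-\frac{f_j}{r_j}\,\mu.\tag{A.3}$$
Test (A.3) against $\chi^2$, sum over $j<t$, and use $|r_j-1|\le C\eta$. We have
$$\langle S_j,\chi^2\rangle=-2\int\chi\chi'u_j'-\tfrac12\|\chi u_j'\|_2^2 .$$
For $j=t$ this is at most $4\|\chi'\|_2^2-\|\chi u_t'\|_2^2/4$. For $j=0$ it is at least $-2\|\chi'\|_2^2-\Lambda^2\|\chi\|_2^2$. □

The next lemma is the core of Theorem 1. Its first step controls the iterates where $\mu$ is regular. Its second step shows that little of their mass can escape to the remaining set.

**LEMMA A.4.** Divide $[0,1]$ into blocks $I_i$ of length $b=1/\lceil\sqrt t\,\rceil$, and let $d_i$ be the supremum of $|\mu(I)-|I||$ over intervals $I\subset I_i$. Suppose
$$\sup_j\|\zeta_j\|\le\eta,\qquad|u_0'|\le\Lambda,\qquad\sum d_i\le\eta^2.$$
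If $\eta\le\eta_0(h)$ and $t\ge t_0(h,\eta,\Lambda)$, then $t^{-1}\sum_{j<t}\|f_j-1\|_1\le C\eta^{3/8}$.

*Proof. Step 1.* Call a block bad if $d_i>\eta b$ or if it is the first or the last. For large $t$, the number $N$ of bad blocks satisfies $Nb\le2\eta$. Let $\chi(x)$ be the minimum of $1$ and $b^{-1}$ times the distance from $x$ to the bad blocks. Then $\|\chi'\|_2^2\le2N/b\le C\eta t$. Put
$$D=\max_{j\le t}\|\chi u_j'\|_2^2,\qquad m_j=F_j\{\chi<1\},\qquad m^*=\frac1t\sum_{j<t}m_j\le1.$$

On a block that is not bad, integration by parts gives $\int\varphi\,d\mu\le(1+\eta)\int\varphi+2\eta b\int|\varphi'|$ for Lipschitz $\varphi\ge0$. Take $\varphi=\chi^2f_j$, which vanishes on the bad blocks, and sum over the blocks:
$$\int\chi^2f_j\,d\mu\le(1+\eta)\int\chi^2f_j+2\eta b\|\chi f_j\|_2\big(2\|\chi'\|_2+D^{1/2}\big).$$
For small $\eta$, the expression in braces in Lemma A.3 is therefore at least
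$$\int\chi^2f_j(f_j-1)-C\eta\big(\|\chi f_j\|_2^2+1+D/t\big)\ge\tfrac12\|\chi(f_j-1)\|_2^2-m_j-C\eta(1+D/t).$$
Here we used $\int\chi^2(f_j-1)=\int(1-\chi^2)(1-f_j)\ge-m_j$. If $\Lambda^2\le\eta t$, Lemma A.3 now gives, for every $t'\le t$,
$$\frac{h^2}4\|\chi u_{t'}'\|_2^2+\frac12\sum_{j<t'}\|\chi(f_j-1)\|_2^2\le tm^*+C\eta(t+D).$$
Choosing $t'$ to attain the maximum $D$ shows that $D\le Ct$ for small $\eta$. Choosing $t'=t$ then gives
$$\frac1t\sum_{j<t}\|\chi(f_j-1)\|_2^2\le2m^*+C\eta.\tag{A.4}$$
In particular, $\psi=t^{-1}\sum_{j<t}f_j^2$ satisfies $\int\chi^2\psi\le C$.

*Step 2.* The union of the bad blocks and their neighbours contains $\{\chi<1\}$ and has at most $N$ components. Move each endpoint of a component, other than $0$ and $1$, outwards to a minimum point of $\psi$ on the adjacent half block. These half blocks have disjoint interiors, and $\chi=1$ on them. We obtain at most $N$ intervals $J$ covering $\{\chi<1\}$, with
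$$\sum|J|\le C\eta,\qquad\sum\mu(J)\le C\eta,\qquad\sum\psi_J\le C/b,\tag{A.5}$$
where $\psi_J$ is the sum of the values of $\psi$ at the moved endpoints of $J$. The two intervals containing $0$ and $1$ satisfy $F_j(J)\le\mu(J)+2\eta$.

For any other $J=[x_1,x_2]$, put $L_j=F_j(J)$ and consider the distortion
$$\theta_j=\log\frac{f_j(x_1)f_j(x_2)|J|^2}{L_j^2}.$$
Let $y_i=F_j(x_i)$, and let $\rho=L_{j+1}/L_j$, which is the mean of $p_j$ on $[y_1,y_2]$. Then
$$\theta_{j+1}-\theta_j=\log(p_j(y_1)/\rho)+\log(p_j(y_2)/\rho).$$
The error formula for the trapezoidal rule and $h^2p_j''=p_j-\nu_j$ give
$$p_j(y_1)+p_j(y_2)-2\rho=\frac1{L_j}\int_{y_1}^{y_2}(y-y_1)(y_2-y)\,p_j''(dy)\ge cL_j^2-CL_j\mu(J).$$
By (2.1), $|p_j(y_i)-\rho|\le C\eta L_j$. Expanding the logarithms, we find for small $\eta$ that
$$\theta_{j+1}-\theta_j\ge cL_j^2-C\mu(J)^2.\tag{A.6}$$

Let $Y_j=\sum_{i<j}L_i^2$. Since $\theta_0\ge-2\Lambda|J|$, (A.6) implies, for $j<t$,
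$$L_j^2e^{cY_j}\le f_j(x_1)f_j(x_2)|J|^2\exp\{2\Lambda|J|+Ct\mu(J)^2\}.$$
As $L_j\le1$, we have $e^{cY_{j+1}}-e^{cY_j}\le CL_j^2e^{cY_j}$. Summing over $j<t$ gives
$$e^{cY_t}\le(1+Ct|J|^2\psi_J)\exp\{2\Lambda|J|+Ct\mu(J)^2\}.$$
Using $\log(1+x)\le\sqrt x$, we conclude that
$$\frac1t\sum_{j<t}L_j\le(Y_t/t)^{1/2}\le C\big\{\mu(J)+(\Lambda|J|/t)^{1/2}+|J|^{1/2}(\psi_J/t)^{1/4}\big\}.$$
Sum over $J$ and apply Hölder's inequality and (A.5). For large $t$,
$$m^*\le C\big\{\eta+(\Lambda N/t)^{1/2}+\eta^{1/2}(N/(bt))^{1/4}\big\}\le C\eta^{3/4}.$$
Finally, $\|f_j-1\|_1\le\|\chi(f_j-1)\|_2+m_j+3Nb$, and the lemma follows from (A.4). □

**LEMMA A.5.** Under (A3), $\bar\ell_t$ increases to $H$.

*Proof.* We omit the bars. Since $\ell_t\le H$, (A.1) gives $\sum a_j<\infty$ and $\|F_t-F\|\to0$. If some $a_t$ is zero, then $f_t=f$ and we are done. Otherwise there are infinitely many $t$ with $a_t=\min_{1\le j\le t}a_j$, and along them $ta_t\le2\sum_{j\ge t/2}a_j\to0$.

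Fix such a $t$ and $1\le j\le t$. Put $U=\int\zeta_j^2\,dF_t$ and $V=\int\zeta_t^2\,dF_j$. Since $\int\zeta_i^2\,d\zeta_i=0$, we have $a_i=\int\zeta_i^2\,dF$ for all $i$. Integration by parts gives
$$V-a_t=\int\zeta_t^2\,d\zeta_j=-2\int\zeta_t\zeta_j\,d(F_t-F)\le2(a_tU)^{1/2}+2(a_ta_j)^{1/2}.$$
Symmetrically, $U-a_j\le2(a_jV)^{1/2}+2(a_ta_j)^{1/2}$. These inequalities imply first $\max(U,V)\le9a_j$, and then $V\le9(a_ta_j)^{1/2}$. By (2.1) and Hölder's inequality,
$$\Big|\int\zeta_tu_t'\Big|\le C\sum_{j=1}^t\int|\zeta_t\zeta_j|\,dF_j\le C\sum_{j=1}^ta_j^{3/4}a_t^{1/4}\le C\Big(\sum_ja_j\Big)^{3/4}(ta_t)^{1/4}\to0$$
along these $t$. But $\ell_t=\int f_t\log f_t+\int\zeta_tu_t'$, and entropy is lower semicontinuous under weak convergence. The limit of the increasing sequence $\ell_t$ is therefore at least $H$. □

**LEMMA A.6.** Assume (A4) and change scale by $F$. Then $\|\bar u_t\|\le C(t+1)^{-1/4}$ and
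$$\sum_{j=1}^t\Big\{\frac{j^{-1/4}}{t-j+1}+\frac{\|\bar\zeta_j\|+j^{-3/4}}{(t-j+1)^{1/2}}\Big\}\le Ct^{-1/5}.\tag{A.7}$$

*Proof.* We omit the bars. Now $\mu$ is uniform, $a_t=\|\zeta_t\|_2^2$, and $\sum a_t\le C$ by (A.1). Let $D_t=\|u_t'\|_2^2$, which is minus the integral of the Schwarzian derivative over the circle. Write $\zeta=\zeta_{t+1}$, so that $\zeta'=f_{t+1}-1$ and $\zeta''=f_{t+1}u_{t+1}'$. By (2.1) and integration by parts,
$$\begin{aligned}D_{t+1}-D_t&\le2\int u_{t+1}'(u_{t+1}-u_t)'=\frac2{h^2}\int\frac{\zeta\zeta''}{r_t^2}\\&=-\frac2{h^2}\int\frac{\zeta'^2}{r_t^2}+\frac4{h^4}\int\frac{\zeta^2f_{t+1}\zeta'}{r_t^4}\le(C\|\zeta\|^2-2c)\|\zeta'\|_2^2+Ca_{t+1}.\end{aligned}$$
The last step uses $f_{t+1}\zeta'\le\zeta'^2+f_{t+1}$.

By Young's inequality and (A.1), $C\|\zeta\|^2\le c+C'a_{t+1}$. Also $\|f_t\|^{1/2}\le1+\int|(f_t^{1/2})'|\le1+D_t^{1/2}$, so that $\|\zeta'\|_2^2\le\|f_{t+1}\|\le C(1+D_t)$. Hence
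$$1+D_{t+1}+c\|\zeta_{t+1}'\|_2^2\le(1+Ca_{t+1})(1+D_t).$$
Since $D_0\le C$, it follows that $\sup D_t\le C$ and $\sum\|\zeta_t'\|_2^2\le C$.

Each $u_t$ vanishes somewhere, so $\|u_t\|\le C$. The quantity $H_t=-\int u_t=\int(e^{u_t}-1-u_t)$ is then comparable to both $\|u_t\|_2^2$ and $\|\zeta_t'\|_2^2$. It is thus summable, and $H_t-H_{t+1}\ge ca_{t+1}$ by (A.1). Therefore $H_t\le C/(t+1)$ and $\sum ta_t\le C$.

A function with a zero satisfies $\|\varphi\|^2\le2\|\varphi\|_2\|\varphi'\|_2$. This gives the bound on $\|u_t\|$, and also
$$\sum_jj^{1/2}\|\zeta_j\|^2\le2\Big(\sum ja_j\Big)^{1/2}\Big(\sum\|\zeta_j'\|_2^2\Big)^{1/2}\le C.$$
By the Cauchy–Schwarz inequality, the terms with $\|\zeta_j\|$ contribute at most $C\{\sum_jj^{-1/2}(t-j+1)^{-1}\}^{1/2}$ to (A.7). This and the other two contributions are $O(t^{-1/4}\log(t+1))$. □

**LEMMA A.7.** Let $k\ge0$ and $\sigma>0$. With constants depending on $h$ and $\sigma$:

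(a) In each of the norms $\|\cdot\|$ and $|\cdot|_\sigma$, the operator $T^k$ has norm at most $C$, and $T^k\mathcal K\partial^i$ has norm at most $C(k+1)^{i/2-1}$ for $i=0,1$.

(b) $\|T^k\varphi\|\le C(k+1)^{-\sigma/2}|\varphi|_\sigma$.

*Proof.* For (a) it suffices to bound the $L^1$ norms of the convolution kernels on the line, and by scaling we may take $h=1$. By the Carlson–Beurling inequality, a kernel with Fourier transform $g$ has $L^1$ norm at most $C(\|g\|_2\|g'\|_2)^{1/2}$. Put $x=1+\omega^2$. The multiplier of $T^k$ is $(1-1/x)^k\le e^{-k/x}$, and
$$\int x^{-a}e^{-k/x}\,d\omega\le C_a(k+1)^{1/2-a},\qquad a>1/2.$$

For $g=1-(1-1/x)^k$ we have $|g|\le\min(1,k/x)$ and $|g'|\le Ckx^{-3/2}e^{-k/x}$. So $\|g\|_2\le C(k+1)^{1/4}$ and $\|g'\|_2\le C(k+1)^{-1/4}$.

For $g=\omega^ix^{-1}(1-1/x)^k$ we have $|g|\le x^{i/2-1}e^{-k/x}$ and $|g'|\le Cx^{i/2-3/2}e^{-k/(2x)}$. So $\|g\|_2\le C(k+1)^{i/2-3/4}$ and $\|g'\|_2\le C(k+1)^{i/2-5/4}$. This proves (a).

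For (b), fix an integer $N>\sigma/2$. By (a) we may assume $k\ge N$. Since $T=-h^2\mathcal K\partial^2$, dividing $T^k$ into $N$ nearly equal factors and applying (a) gives $\|T^k\varphi\|\le Ck^{-N}\|\varphi^{(2N)}\|$. A smooth frequency cutoff at $\sqrt k$ writes $\varphi=\varphi_1+\varphi_2$, with $\|\varphi_1\|\le Ck^{-\sigma/2}|\varphi|_\sigma$ and $\|\varphi_2^{(2N)}\|\le Ck^{N-\sigma/2}|\varphi|_\sigma$. Apply (a) to $\varphi_1$ and the preceding bound to $\varphi_2$. □
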